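# Euclidean Robustness Makes Logistic Regression Converge at Its One-Dimensional Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust models are widely thought to need more data than standard ones. For linear predictors of norm at most $B$, the known worst-case dimension-free bound on the excess adversarial risk is $O(B/\sqrt n)$, and the underlying Rademacher complexity bound is tight. The optimal rate of learning, however, has remained unknown. We determine it for logistic regression with $\ell_2$ perturbations of radius $r$, up to logarithmic factors, in both the statistical and the online setting. For $B^4/r^3\le n\le e^{B/16}$, the minimax excess risk is $\Theta((B/n)^{2/3})$ in every dimension, and adversarial training with weight decay attains it. Without perturbations, this rate is possible only in dimension one. We also determine the rates for the hinge loss and for improper online learners, and the optimal exponent of $n$ for $\ell_p$ perturbations with any $p>1$.

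## 1 Introduction

Adversarial training fits a model to worst-case perturbations of its inputs [Madry et al., 2018]. Schmidt et al. [2018] showed in a Gaussian model that robustness can increase the sample complexity, and they asked for distribution-free guarantees. For linear models, such guarantees were obtained through Rademacher complexity [Khim and Loh, 2018; Yin et al., 2019; Awasthi et al., 2020]. In the Euclidean setting they give excess adversarial risk $O(B/\sqrt n)$. The last two works also prove that the adversarial Rademacher complexity is at least the standard one, which suggests that robust learning is never easier.

A lower bound on Rademacher complexity concerns uniform convergence and does not limit the best learner. A basic question is therefore left open: *What is the minimax rate of adversarially robust logistic regression?* McMahan and Streeter [2012] raised the corresponding question without perturbations. Hazan et al. [2014] showed that, unless $n$ is exponential in $B$, that rate is $n^{-2/3}$ in one dimension and $n^{-1/2}$ in two or more.

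We show that Euclidean perturbations remove this dependence on the dimension. First, the adversarial loss is curved in every direction orthogonal to the weight vector, so the direction of the weights can be learned at logarithmic cost. Next, we learn the norm of the weights. The loss may be flat along this last coordinate, but the examples responsible for the flatness all push the norm downward, which limits their total effect. Finally, we show that each resulting term is necessary.

This paper makes three contributions.

- We characterize the minimax excess risk and regret as functions of $n$, $B$ and $r$, up to logarithmic factors, for all $n\le e^{B/16}$ (Theorem 1).
- We prove that adversarial training with weight decay is optimal up to a constant factor for $B^4/r^3\le n\le e^{B/16}$ (Theorem 2).
- We give matching bounds for the hinge loss and for improper online learners, up to a logarithm (Theorems 3 and 4). For $\ell_p$ perturbations, we show that the optimal exponent is $\min\{2/3,p-1\}$ when $1<p<\infty$ and $1/2$ when $p=\infty$ (Theorem 5).

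## 2 Preliminary

### 2.1 Adversarial Logistic Regression

An example is a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|_p\le1$, and we write $z=yx$. Weights lie in $W=\{w:\|w\|_q\le B\}$, where $1/p+1/q=1$. With $\ell(m)=\log(1+e^{-m})$, the adversarial loss is

$$f(w,z)=\max_{\|x'-x\|_p\le r}\ell(y\langle w,x'\rangle)=\ell\big(\langle w,z\rangle-r\|w\|_q\big).$$

We call the last argument of $\ell$ the margin. The function $f$ is convex and 2-Lipschitz in $w$.

Unless stated otherwise, $p=q=2$, $B\ge2$, $0<r\le1/2$ and $n\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Minimax Excess Risk and Regret

In the statistical setting, a learner receives $n$ independent examples from a distribution $P$ and outputs $\hat w\in W$. With $F(w)=\mathbb E_Pf(w,z)$, the minimax excess risk is

$$\mathcal E(n)=\sup_d\,\inf_{\hat w}\,\sup_P\Big(\mathbb EF(\hat w)-\min_WF\Big).$$

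In the online setting, the learner chooses $w_t\in W$ before seeing $z_t$. Its regret is $\sum_{t\le n}f(w_t,z_t)-\min_{w\in W}\sum_{t\le n}f(w,z_t)$. Let $\mathcal R(n)$ be the minimax expected regret over all sequences, again with a supremum over $d$. Averaging the iterates gives $\mathcal E(n)\le\mathcal R(n)/n$ [Cesa-Bianchi et al., 2004].

### 2.3 Curvature of the Loss

Let $a(m)=-\ell'(m)=1/(1+e^m)$. For $w\ne0$ with margin $m$ and direction $u=w/\|w\|$, Yamada et al. [2021] computed

$$\nabla_w^2f=\ell''(m)(z-ru)(z-ru)^\top+\frac{r\,a(m)}{\|w\|}\,(I-uu^\top).\tag{1}$$

The first term is exponentially small on badly misclassified examples. The second is proportional to the slope $a(m)$, so it persists wherever the gradient is large. Our upper bounds use global forms of the second term, stated in (2) and (9).

To handle the first term, define

$$D(m,h)=\ell(m+h)-\ell(m)+a(m)h\ge0 .$$

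The following is a standard self-concordance estimate [Bach, 2010].

**Lemma 1.** *If $m\ge-1$, then $D(m,h)\ge a(m)h^2/(8+4|h|)$ for all $h$.*

Every lemma is proved in the appendix.

## 3 Theoretical Analysis

### 3.1 Main Results

Define

$$\Psi(n)=\min\left\{1,\ \ \frac B{\sqrt n},\ \ \sqrt{\frac Bn}+\frac B{rn},\ \ \Big(\frac Bn\Big)^{2/3}+\frac{B^2}{rn}\right\}.$$

**Theorem 1.** *For all $n$, we have $\mathcal E(n)\le\mathcal R(n)/n\lesssim\Psi(n)\log n$. If $n\le e^{B/16}$, then $\mathcal E(n)\gtrsim\Psi(n)/\log^2n$.*

The rate passes through five regimes, each capped at 1.

| Sample size | Order of $\Psi(n)$ |
|---|---|
| $n\le 1/r^2$ | $B/\sqrt n$ |
| $1/r^2\le n\le B/r^2$ | $B/(rn)$ |
| $B/r^2\le n\le B^3/r^2$ | $\sqrt{B/n}$ |
| $B^3/r^2\le n\le B^4/r^3$ | $B^2/(rn)$ |
| $B^4/r^3\le n$ | $(B/n)^{2/3}$ |

Without perturbations, the rate is $\min\{1,B/\sqrt n\}$ for every $n$. Thus robustness starts to speed up learning at $n\approx1/r^2$. In the last regime, a standard algorithm is optimal with no logarithmic loss.

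**Theorem 2.** *Let $\lambda=\max\{4,\,n^{1/3}B^{-4/3}\}$, and let $\hat w$ minimize $\sum_{i\le n}f(w,z_i)+\lambda\|w\|^2$ over $W$. For every $d$ and $P$,*

$$\mathbb EF(\hat w)-\min_WF\lesssim\Big(\frac Bn\Big)^{2/3}+\frac{B^2}{rn}.$$

*If $B^4/r^3\le n\le e^{B/16}$, the minimax excess risk is of order $(B/n)^{2/3}$ in every dimension $d\ge1$.*

Sections 3.2 and 3.3 prove the upper bounds, and Section 3.4 proves the lower bounds.

### 3.2 Online Upper Bound

Playing $w_t=0$ gives regret at most $n$. Online gradient descent gives regret $O(B\sqrt n)$ [Zinkevich, 2003]. Since $\Psi(n)=1$ for $n\le B$, it remains to obtain the last two entries of $\Psi$ when $n\ge B$.

**Learning the direction.** On the unit ball, put $\varphi(v)=(1+\|v\|^2)/2$ and $\sigma_t(v)=\langle v,z_t\rangle-r\varphi(v)$. We use three properties of these functions.

1. We have $\varphi(v)\ge\|v\|$, with equality on the unit sphere. Hence $f(bv,z_t)\le\ell(b\sigma_t(v))$ for $b\ge0$, with equality when $\|v\|=1$.
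2. We have $|\sigma_t|\le2$ and $\|\nabla\sigma_t\|\le2$.
3. With $\mu=r/2$,

$$\sigma_t(v)\le\sigma_t(v')+\langle\nabla\sigma_t(v'),v-v'\rangle-\mu\|v-v'\|^2.\tag{2}$$

For each $b\in[0,B]$, define an expert by

$$v_t^b=\operatorname*{argmax}_{\|v\|\le1}\Big\{\sum_{i<t}a_i^b\,\sigma_i(v)-r\varphi(v)\Big\},\qquad a_i^b=a\big(b\sigma_i(v_i^b)\big).$$

We charge this expert the loss $\ell_t(b)=\ell(b\sigma_t(v_t^b))$.

**Lemma 2.** *For every unit vector $u$,*

$$\sum_{t\le n}\big(\ell_t(b)-f(bu,z_t)\big)\le b\big(r+\mu^{-1}\log(1+n)\big).$$

Let $K=\lceil Bn\rceil$ and $\mathcal G=\{0,B/K,2B/K,\dots,B\}$. Put $\Lambda=\log(2K+2)\lesssim\log n$ and $L^*=\min_{b\in\mathcal G}\sum_t\ell_t(b)$. Rounding the norm of a comparator to $\mathcal G$ changes its total loss by at most 2. Lemma 2 therefore gives

$$L^*-\min_{w\in W}\sum_tf(w,z_t)\lesssim\frac Br\log n.\tag{3}$$

**Learning the norm.** Let $\pi_t(b)\propto\exp(-\eta\sum_{i<t}\ell_i(b))$ on $\mathcal G$. The learner plays

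$$w_t=\mathbb E_{b\sim\pi_t}[b\,v_t^b]\in W.$$

Fix a round and omit its index. For the rest of this subsection, expectations are over $b\sim\pi$. Define

$$\bar b=\mathbb Eb,\qquad\bar v=w/\bar b,\qquad s=\sigma(\bar v),\qquad m=\bar bs.$$

The vector $\bar v$ lies in the unit ball, so the learner's loss is at most $\ell(m)$. Also define

$$X(b)=\ell(b\sigma(v^b))-\ell(m),\qquad g(b)=b\big(\sigma(v^b)-s\big),\qquad G=-\mathbb Eg.$$

We have $\mathbb E[b(v^b-\bar v)]=0$ and $|g|\le2b\|v^b-\bar v\|$. Thus (2) yields

$$G\ge\mu\,\mathbb E\big[b\|v^b-\bar v\|^2\big]\ge\frac{\mu}{4B}\,\mathbb Eg^2.\tag{4}$$

With $h=(b-\bar b)s+g$, we have $X=-a(m)h+D(m,h)$. Consequently,

$$\mathbb EX=a(m)G+\mathbb ED(m,h)\ge0.\tag{5}$$

**The third entry of $\Psi$.** By (5), the learner's loss is at most $\mathbb E\ell_t(b)$. Since $0\le\ell_t(b)\le3B$, the inequality $e^{-x}\le1-x+x^2$ gives

$$\log\mathbb Ee^{-\eta\ell_t(b)}\le-\eta(1-3B\eta)\,\mathbb E\ell_t(b).$$

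Summing over rounds, we obtain $(1-3B\eta)\sum_t\mathbb E\ell_t(b)\le L^*+\Lambda/\eta$. The expert $b=0$ shows that $L^*\le n$. With $\eta=1/(6\sqrt{Bn})$, the total loss is therefore at most $L^*+O(\Lambda\sqrt{Bn})$. By (3), the regret is $O((\sqrt{Bn}+B/r)\log n)$.

**The fourth entry of $\Psi$.** When $m\ge-1$, Lemma 1 supplies curvature along the norm. When $m<-1$, there may be almost none, but the update then favors smaller $b$. We exploit this with a potential that gives slightly more weight to larger $b$.

**Lemma 3.** *Let $\eta\le1/(1100B)$ and $\beta=64\eta$. In every round,*

$$\frac{\mathbb E\big[(1+\beta b)e^{-\eta X}\big]}{1+\beta\bar b}\le1+\eta\varepsilon,\qquad\text{where }\ \varepsilon=\max\Big\{5\beta^2B^2,\ \ 68\eta B\,\mathbb Eg^2-\frac G2\Big\}.$$

Define $\Phi_t=\sum_{b\in\mathcal G}(1+\beta b)\exp(-\eta\sum_{i<t}X_i(b))$. The ratio in Lemma 3 equals $\Phi_{t+1}/\Phi_t$. Moreover, $\Phi_1\le e^\Lambda$, and $\Phi_{n+1}\ge\exp(-\eta\sum_tX_t(b))$ for each $b$. Taking logarithms gives

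$$\sum_tf(w_t,z_t)\le L^*+\frac\Lambda\eta+\sum_t\varepsilon_t.\tag{6}$$

Choose $\eta=\min\{\mu/(550B^2),\,(B^2n)^{-1/3}\}$. By (4), the second term in the definition of $\varepsilon_t$ is then nonpositive, so $\varepsilon_t\lesssim\eta^2B^2$. Combining (3) and (6), the regret is

$$O\big((B^{2/3}n^{1/3}+B^2/r)\log n\big).$$

This proves the upper bound of Theorem 1. ∎

### 3.3 Adversarial Training with Weight Decay

Theorem 2 rests on a bound on the total influence of the training examples.

**Lemma 4.** *Fix $\lambda\ge4$ and any $z_1,\dots,z_N$ in the unit ball. Let $\bar w$ minimize $\mathcal L(w)=\sum_jf(w,z_j)+\lambda\|w\|^2$ over $W$, and let $w^i$ minimize $\mathcal L(w)-f(w,z_i)$ over $W$. Then the numbers $\delta_i=f(w^i,z_i)-f(\bar w,z_i)$ satisfy*

$$\sum_i\delta_i\lesssim\sqrt{N/\lambda}+B^2/r.$$

Apply the lemma to $N=n+1$ independent examples. Each $w^i$ has the law of $\hat w$ and is independent of $z_i$. Comparing $\bar w$ with a minimizer of $F$, we get

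$$N\,\mathbb EF(\hat w)=\mathbb E\sum_if(\bar w,z_i)+\mathbb E\sum_i\delta_i\le N\min_WF+\lambda B^2+O\big(\sqrt{N/\lambda}+B^2/r\big).$$

Our choice of $\lambda$ gives $\lambda B^2+\sqrt{N/\lambda}\lesssim B^2+B^{2/3}n^{1/3}$. Dividing by $N$ proves the upper bound of Theorem 2. ∎

### 3.4 Lower Bounds

Our hard examples have the form $z=r\mathbf e_0+\zeta$, where $\mathbf e_0,\mathbf e_1,\dots$ are the coordinate vectors. Their margin is

$$\langle w,\zeta\rangle-r\Delta(w),\qquad\text{where }\Delta(w)=\|w\|_q-w_0\ge0.$$

**(a) High dimension.** We allow $1<p\le2$ here for later use. Let $d=16n$ and $\gamma=d^{-1/q}$. Draw independent uniform signs $\chi_1,\dots,\chi_d$. Given the signs, let $\zeta=\chi_j\mathbf e_j/2$, with $j$ uniform on $\{1,\dots,d\}$.

Put $\theta=\min\{1,(\gamma/(4r))^{p-1}\}$, so that $r\theta^{q-1}\le\gamma/4$. The vector with $w_0=B(1-\theta^q)^{1/q}$ and $w_j=B\theta\gamma\chi_j$ has norm $B$ and satisfies $\Delta(w)\le B\theta^q$. On every example, its margin is at least

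$$M=\frac{B\theta\gamma}4=\frac B4\min\big\{d^{-1/q},\,(4rd)^{1-p}\big\}.\tag{7}$$

Now condition on the sample and on the learner's output $w$. Write $\|(w_1,\dots,w_d)\|_q=B\vartheta$ with $\vartheta\in[0,1]$. Then

$$\Delta(w)\ge\frac{\|w\|_q^q-|w_0|^q}{qB^{q-1}}=\frac{B\vartheta^q}q.$$

At most $n$ signs have been observed. Average the margin over $j$ and over the unobserved signs. Since $n^{1/p}/(2d)\le\gamma/8$, the inequalities of Hölder and Young bound this average by

$$B\Big(\frac{\gamma\vartheta}8-\frac{r\vartheta^q}q\Big)\le\frac{B\gamma}8\min\Big\{1,\Big(\frac\gamma{8r}\Big)^{p-1}\Big\}\le\frac M2.$$

By Jensen's inequality, the learner's average risk is at least $\ell(M/2)$. Each unobserved coordinate has nonpositive average margin, so the average risk is also at least $\frac{15}{16}\ell(0)$. The optimal risk is at most $\ell(M)$. Using the first bound when $M\le1$ and the second when $M>1$, we get $\mathcal E(n)\gtrsim\min\{1,M\}$. For $p=2$, this reads

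$$\mathcal E(n)\gtrsim E_1:=\min\{1,\ B/\sqrt n,\ B/(rn)\}.$$

For $r=0$, the same argument with $\theta=1$ gives the non-robust rate $\min\{1,B/\sqrt n\}$.

Let $C_0$ be a sufficiently large constant. If $n\le C_0B$, then $E_1\gtrsim1$ and Theorem 1 follows. We now assume $C_0B\le n\le e^{B/16}$ and use a form of Le Cam's method.

**Lemma 5.** *Let $P$ have finite support and an atom $z_1$ of mass $\rho\ge1/n$. Suppose that $w_+,w_-\in W$ satisfy $f(w_-,z_1)-f(w_+,z_1)\ge\Gamma>0$, and that both have excess risk at most $\Gamma\sqrt{\rho/n}/16$ under $P$. Then the minimax excess risk in the same dimension is at least $\Gamma\sqrt{\rho/n}/24$.*

Let $b=B/2$, $w^*=b\mathbf e_0$ and $\tilde F(w)=\mathbb E\ell(\langle w,\zeta\rangle)$. We have $\tilde F\le F\le\tilde F+r\Delta$ and $\Delta(w^*)=0$. Hence, if $w^*$ minimizes $\tilde F$, it also minimizes $F$, and

$$F(w)-\min_WF\le\tilde F(w)-\tilde F(w^*)+r\Delta(w).\tag{8}$$

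**(b) One dimension.** This is a shifted version of the construction of Hazan et al. [2014]. Let $\theta=c_1(B^2n)^{-1/3}\le1/B$, where $c_1$ is a small constant chosen before $C_0$. Let $\zeta=-1/2$ with probability $\rho$, and $\zeta=\theta$ otherwise. Choose $\rho$ so that

$$\rho\,a(-b/2)/2=(1-\rho)\,a(b\theta)\,\theta.$$

Then $\tilde F'(b)=0$ and $\theta/2\le\rho/(1-\rho)\le2\theta$.

Take $w_+=B/4$ and $w_-=3B/4$. On the first atom their losses differ by at least $\Gamma=B/8$. Since $\ell''(m)\le e^{-|m|}$ and $e^{-B/8}\le n^{-2}\le\theta$, on $[w_+,w_-]$ we have

$$\tilde F''\le\theta^2+\rho e^{-B/8}\le3\theta^2.$$

By (8), both excess risks are at most $B^2\theta^2=c_1^{3/2}B\sqrt{\theta/n}$. Also, $\rho n\gtrsim c_1(n/B)^{2/3}$. Thus Lemma 5 applies when $c_1$ is small and $C_0$ is large, and it gives

$$\mathcal E(n)\gtrsim E_2:=(B/n)^{2/3}.$$

By (8), the construction remains valid in every dimension. This proves the lower bound of Theorem 2 when $n\ge C_0B$.

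If instead $B^4\le n<C_0B$, then $B$ and $n$ are bounded by constants. Use the same construction with $\theta=c_1/B$. We have $\tilde F''\le\theta^2+2\theta/n^2$, so there is a simpler way to conclude: take the two distributions on $\zeta\in\{-1/2,0,1/2\}$ that give mass $1-1/(2n)$ to $0$ and the remaining mass to $1/2$ or to $-1/2$, respectively. With probability at least $1/2$, both produce the all-zero sample. Since $\ell(m)+\ell(-m)\ge2\ell(0)$, the two excess risks of any $w$ sum to at least $(\ell(0)-\ell(B/2))/(2n)$. This is at least a positive constant, which completes the proof of Theorem 2.

**(c) Two dimensions.** Let $L=2\log n$, so that $1\le L\le b/4$. We use the atoms

$$\zeta_1=\Big(-\frac12,\ 0\Big),\qquad\zeta_2=\Big(-\frac Lb,\ -\frac14\Big),\qquad\zeta_3=\Big(\frac1b,\ \frac1{8L}\Big).$$

Each $r\mathbf e_0+\zeta_j$ has $\ell_1$ norm at most 1. The margins at $w^*$ are $-b/2$, $-L$ and $1$. Give the atoms masses proportional to

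$$\frac1{b\,a(-b/2)},\qquad\frac1{2L\,a(-L)},\qquad\frac1{a(1)}.$$

Since $\zeta_1/b+\zeta_2/(2L)+\zeta_3=0$, we have $\nabla\tilde F(w^*)=0$. The first atom has mass $\rho\asymp1/B$, so $\rho\ge1/n$.

Let $\xi=(b,-8L)$ and $w_\pm=w^*\mp t\xi$, where $0<t\le1/4$. Both vectors have $\ell_1$ norm at most $B$ and first coordinate at least $3b/4$. It follows that $\Delta(w_\pm)\le43L^2t^2/b$.

The inner products of $\xi$ with the three atoms are $-b/2$, $L$ and $0$. On the segment between $w_+$ and $w_-$, the second derivative of $\tilde F$ along $\xi$ is therefore at most

$$(b/2)^2e^{-3b/8}+L^2e^{-3L/4}\lesssim e^{-L/2}=1/n.$$

By (8), the excess risks of $w_\pm$ are $O(t^2(rL^2/B+1/n))$.

On the first atom, both margins are negative, and they differ by at least $tb-r\Delta(w_+)\ge tb/2$. We may thus take $\Gamma=tb/4$, so that $\Gamma\sqrt{\rho/n}\asymp t\sqrt{B/n}$. Lemma 5 applies with $t=c_2\min\{1,B^{3/2}/(rL^2\sqrt n)\}$ for a small constant $c_2$. We conclude that

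$$\mathcal E(n)\gtrsim E_3/\log^2n,\qquad\text{where }E_3:=\min\{\sqrt{B/n},\ B^2/(rn)\}.$$

If $B/(rn)\ge\sqrt{B/n}$, then $\Psi\le2E_1$. Otherwise, $\Psi\le E_2+2E_3$. This completes the proof of Theorem 1. ∎

### 3.5 Other Losses, Learners and Norms

**Hinge loss.** For the robust support vector machine, the leading dependence of the sample complexity on $B$ drops from $B^2$ to $B$.

**Theorem 3.** *Let $\ell(m)=\max\{0,1-m\}$, and let $\Psi_{\rm h}$ be the minimum of the first three entries of $\Psi$. For all $n$,*

$$\Psi_{\rm h}(n)\lesssim\mathcal E(n)\le\mathcal R(n)/n\lesssim\Psi_{\rm h}(n)\log n.$$

*Proof.* Let $-a(m)\in[-1,0]$ be a subgradient of $\ell$ at $m$. The proofs of Lemma 2 and of the first three upper bounds use only that $\ell$ is nonnegative, convex, nonincreasing and 1-Lipschitz, with $\ell(0)\le1$. Construction (a) also applies unchanged.

It remains to prove $\mathcal E(n)\gtrsim\sqrt{B/n}$ for $n\ge B$. In one dimension, let $\zeta=-1/2$ with probability $2/(B+2)$, and $\zeta=1/B$ otherwise. The convex function $\tilde F$ is constant on $[0,B]$, so $w_+=0$ and $w_-=B$ both minimize $F$. Apply Lemma 5 with $\Gamma=B/2$. ∎

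**Improper learners.** We return to the logistic loss. An improper online learner commits to any function $\hat y_t:\mathbb R^d\to\mathbb R$ before round $t$, and it suffers $\sup_{\|x'-x_t\|\le r}\ell(y_t\hat y_t(x'))$. It can achieve logarithmic regret with no dependence on the dimension, which is impossible when $r=0$.

**Theorem 4.** *Let $S=\min\{n,B\sqrt n,B/r\}$. The minimax regret of improper learners against $W$ is $\Omega(S)$ and $O(S\log n)$.*

*Proof.* The upper bounds $n$ and $O(B\sqrt n)$ were noted in Section 3.2. For the third, use the weights $\pi_t$ with $\eta=1$, and define $\hat y_t$ by

$$e^{-\ell(y\hat y_t(x))}=\mathbb E_{b\sim\pi_t}e^{-\ell(yb\langle v_t^b,x\rangle)}\qquad(y=\pm1).$$

The two equations are consistent because $e^{-\ell(m)}+e^{-\ell(-m)}=1$. Every admissible $x'$ satisfies $y_t\langle v_t^b,x'\rangle\ge\sigma_t(v_t^b)$, so the loss in round $t$ is at most $-\log\mathbb Ee^{-\ell_t(b)}$. These terms telescope to at most $L^*+\Lambda$, and (3) gives regret $O((B/r)\log n)$.

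For the lower bound, let the $y_t$ be independent uniform signs, and let $x_t=y_tr\mathbf e_0+\mathbf e_t/2$. The perturbed input $\mathbf e_t/2$ is admissible for either label, so the expected loss in each round is at least $\ell(0)$. The comparator in (7), with $d=n$ and $\chi_t=y_t$, has loss at most $\ell(M)$ in each round. The expected regret is thus at least $n(\ell(0)-\ell(M))\gtrsim S$. The same argument covers $r=0$, where $S=\min\{n,B\sqrt n\}$. ∎

**Other perturbation norms.** The speedup holds for every $1<p<\infty$. It disappears for $p=\infty$, where the dual norm is piecewise linear.

**Theorem 5.** *Fix $1<p<\infty$ and let $\alpha=\min\{2/3,p-1\}$. There is a constant $C_p$ such that, for the logistic loss and $C_0B\le n\le e^{B/16}$,*

$$n^{-\alpha}\lesssim\mathcal E(n)\le\mathcal R(n)/n\le(B/r)^{C_p}\,n^{-\alpha}\log n.$$

*For $p=\infty$ and the same range of $n$, the minimax excess risk is $\Omega(\sqrt{B/n})$ already in dimension two.*

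For $p=\infty$, the exponent matches the standard $O(B\sqrt{\log(2d)/n})$ bound for exponentiated gradient. For comparison, constructions (a) and (c) with $r=0$ show that the non-robust exponent is at most $\min\{1/2,1-1/p\}$, which is strictly below $\alpha$.

*Proof.* For $p\le5/3$, the lower bound follows from (7). For $5/3\le p<\infty$, it follows from the one-dimensional construction (b).

For $p=\infty$, recall that the planes with the $\ell_\infty$ and $\ell_1$ norms are linearly isometric. We may therefore measure examples and perturbations in $\ell_1$, and weights in $\ell_\infty$. Construction (c) then has $\Delta(w_\pm)=0$, so we can take $t=c_2$.

We turn to the upper bound. Let $k=\max\{2,q\}$ and $\varphi(v)=1-1/k+\|v\|_q^k/k$. Properties 1 and 2 of Section 3.2 still hold, with gradients measured in $\ell_p$.

If $p\ge2$, then $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [Ball et al., 1994]. Hence (2) holds with $\mu=r(q-1)/2$, and Section 3.2 gives regret $O((B^{2/3}n^{1/3}+B^2/\mu)\log n)$.

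If $p<2$, integrate the scalar inequality $(|x|^{q-2}x-|y|^{q-2}y)(x-y)\ge2^{2-q}|x-y|^q$ in each coordinate. This gives (2) with last term $\mu\|v-v'\|_q^q$, where $\mu=r2^{2-q}/q$. Two estimates change.

First, in the proof of Lemma 2, the increment in round $t$ becomes

$$\max_{x\ge0}\big(2a_tx-\mu(1+A_t)x^q\big)\le4\mu^{1-p}a_t(1+A_t)^{1-p}.$$

These increments sum to at most $4\mu^{1-p}(1+n)^{2-p}/(2-p)$.

Second, (4) becomes $G\ge\mu B(2B)^{-q}\,\mathbb E|g|^q$. The proof of Lemma 3 uses curvature of $\sigma$ only through $G\ge0$, so (6) remains valid. Maximizing pointwise over $g$ and using $q/(q-2)=p/(2-p)$, we get

$$\varepsilon_t\le(B/r)^{O_p(1)}\big(\eta^2+\eta^{p/(2-p)}\big).$$

The regret is therefore at most

$$(B/r)^{O_p(1)}\big(n^{2-p}+\Lambda/\eta+n\eta^2+n\eta^{p/(2-p)}\big).$$

With $\eta=n^{\alpha-1}/(1100B)$, each term in parentheses is $O(Bn^{1-\alpha}\log n)$. ∎

## 4 Related Work

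### 4.1 Learning Rates in Adversarial Training

The closest distribution-free results are the Rademacher bounds of Khim and Loh [2018], Yin et al. [2019] and Awasthi et al. [2020]. They control the deviation of the empirical risk over all weights. We bound the excess risk of a learner, which turns out to be polynomially smaller. Faster rates were known when the optimal risk is near zero [Mustafa et al., 2022] and, with dependence on the dimension, for Gaussian mixtures [Dan et al., 2020]. Our results need neither assumption. They concern convex losses, whereas for the robust zero-one error, Bhattacharjee et al. [2021] proved a lower bound that grows with the dimension.

Yamada et al. [2021] used (1) to study the sharpness of the loss landscape, and did not derive learning rates. Blanchet et al. [2022] established local strong convexity of optimal-transport robust objectives under nondegeneracy conditions on the distribution. In our setting, the curvature along the norm can be exponentially small, and this is the source of the exponent $2/3$.

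### 4.2 Learning Rates in Standard Training

In one dimension, Hazan et al. [2014] proved an excess risk upper bound of $O(B^3n^{-2/3})$ and a lower bound of $\Omega((B/n)^{2/3})$. In two dimensions, they proved a lower bound of $\Omega(\sqrt{B/n})$. Their algorithm already treats the nearly linear and the curved parts of the loss separately. Our analysis must also control the interaction between the norm and an unknown direction, which produces the term $B^2/(rn)$. They asked for other natural problems whose finite-horizon and asymptotic rates differ. Theorem 2 and the remark in Appendix D provide one in every dimension.

We use several established techniques. Lemma 2 follows the follow-the-leader analysis for curved losses [Hazan et al., 2007], and Huang et al. [2017] obtained related bounds from curved constraint sets. Cutkosky and Orabona [2018] learn norm and direction separately for linear losses. Koren and Levy [2015] combine leave-one-out stability with local norms for exp-concave losses, with a bound proportional to $d$. The Bayesian mixture in Theorem 4 follows Kakade and Ng [2004] and Foster et al. [2018]. We mix only over the norm, which removes their factor of $d$.

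## 5 Conclusion and Future Work

We determined, up to logarithmic factors, the minimax excess risk and regret of logistic regression under Euclidean perturbations for $n\le e^{B/16}$. Once $n$ exceeds a polynomial in $B$ and $1/r$, the rate is $(B/n)^{2/3}$ in every dimension, and adversarial training with weight decay attains it. The logarithmic gaps in Theorem 1 remain open, as does the exact rate for larger $n$. High-probability bounds and multiclass models are also natural next steps.

## Appendix

### A Proof of Lemma 1

We have $\ell''=a(1-a)$ and $|\ell'''|\le\ell''$. For $m\ge-1$, it follows that $\ell''(m+t)\ge e^{-|t|}a(m)/4$. Integrating twice gives

$$D(m,h)\ge\frac{a(m)}4\,(e^{-x}-1+x),\qquad x=|h|.$$

The inequality $e^{-x}-1+x\ge x^2/(2+x)$ is equivalent to $(2+x)e^{-x}-2+x\ge0$. The left side vanishes at 0 and has derivative $1-(1+x)e^{-x}\ge0$. ∎

### B Proof of Lemma 2

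Omit the superscript $b$. Put $A_t=\sum_{i\le t}a_i$ and $U_t=\sum_{i\le t}a_i\sigma_i-r\varphi$. By (2) and the optimality of $v_t$, every $v$ in the unit ball satisfies

$$U_t(v)\le U_{t-1}(v_t)+a_t\sigma_t(v_t)+2a_t\|v-v_t\|-\mu(1+A_t)\|v-v_t\|^2.$$

Hence

$$\max U_t-\max U_{t-1}-a_t\sigma_t(v_t)\le\max_{x\ge0}\big(2a_tx-\mu(1+A_t)x^2\big)\le\frac{a_t}{\mu(1+A_t)}.$$

These increments sum to at most $\mu^{-1}\log(1+n)$. Since $\max U_0\le0$ and $\varphi(u)=1$, we obtain

$$\sum_ta_t\big(\sigma_t(u)-\sigma_t(v_t)\big)\le r+\mu^{-1}\log(1+n).$$

Finally, convexity of $\ell$ gives $\ell_t(b)-f(bu,z_t)\le b\,a_t(\sigma_t(u)-\sigma_t(v_t))$. ∎

### C Proof of Lemma 3

Write $\tilde b=b-\bar b$, $a=a(m)$ and $D=D(m,h)$. Let $\beta'=\beta/(1+\beta\bar b)\in[\beta/2,\beta]$. Then

$$\frac{1+\beta b}{1+\beta\bar b}=1+\beta'\tilde b\in(0,2].$$

We have $|X|\le|h|\le4B$, so $|\eta X|\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, the ratio in the lemma is at most $1+\eta Y$, where

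$$Y=2\eta\,\mathbb EX^2-\beta'\,\mathbb E[\tilde bX]-\mathbb EX.$$

**Case $m\ge-1$.** Lemma 1 gives $(a|h|)^2\le8D+4D\,a|h|$, so $a|h|\le\sqrt{8D}+4D$. Therefore $|X|\le3\sqrt D+5D$. Multiplying by $|X|\le4B$, we get

$$X^2\le X^2/2+9D/2+20BD,$$

and hence $X^2\le49BD$. By (5), $\mathbb EX\ge\mathbb ED$. Since $98\eta B+5\beta B=418\eta B\le1/2$,

$$Y\le3\beta B\sqrt{\mathbb ED}-\tfrac12\mathbb ED\le5\beta^2B^2.$$

**Case $m<-1$.** Now $s<-1/B$ and $a\ge1/2$, so (5) gives $\mathbb EX\ge G/2$. The function $b\mapsto\ell(bs)$ has derivative at least $|s|/2$ on $[0,B]$. Also, $X$ differs from $\ell(bs)-\ell(\bar bs)$ by at most $|g|$. Thus

$$\tilde bX\ge\frac{|s|\tilde b^2}2-|\tilde bg|\ge\frac{|s|\tilde b^2}4-\frac{g^2}{|s|}\ge\frac{|s|\tilde b^2}4-Bg^2.$$

In addition, $X^2\le h^2\le4|s|\tilde b^2+2g^2$. Since $\beta'\ge32\eta$,

$$Y\le\Big(8\eta-\frac{\beta'}4\Big)|s|\,\mathbb E\tilde b^2+(4\eta+\beta B)\,\mathbb Eg^2-\frac G2\le68\eta B\,\mathbb Eg^2-\frac G2.\qquad∎$$

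### D Proof of Lemma 4

Let $m_j$ be the margin of $\bar w$ on $z_j$. Put $a_j=a(m_j)$, $A=\sum_ja_j$ and $J=\{j:m_j\ge-1\}$.

By optimality of $\bar w$, there are a subgradient $u$ of the norm at $\bar w$ and a multiplier $\nu\ge0$ such that

$$\sum_ja_j\zeta_j=(2\lambda+\nu)\bar w,\qquad\nu(B-\|\bar w\|)=0,\qquad\text{where }\zeta_j=z_j-ru.$$

Choose a unit vector $\bar u$ with $u=\|u\|\bar u$. Then $\bar w=\|\bar w\|\bar u$ and $m_j=\langle\zeta_j,\bar w\rangle$, also when $\bar w=0$. The subscript $\perp$ denotes the component orthogonal to $\bar u$.

**Step 1: growth of the objective.** Fix $i$. Put $\xi=w^i-\bar w$ and $\Delta=\|w^i\|-\langle u,w^i\rangle$. Then

$$\Delta\ge\|w^i\|-|\langle\bar u,w^i\rangle|\ge\frac{\|\xi_\perp\|^2}{2B}.\tag{9}$$

Moving from $\bar w$ to $w^i$ changes the $j$th margin by $h_j=\langle\zeta_j,\xi\rangle-r\Delta$. Optimality of $w^i$ gives $\delta_i\ge\mathcal L(w^i)-\mathcal L(\bar w)$. Expanding this difference and using $\nu\langle\bar w,\xi\rangle\le0$, we obtain

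$$\delta_i\ge\lambda\|\xi\|^2+rA\Delta+\sum_jD(m_j,h_j).\tag{10}$$

Since $\delta_i\le2\|\xi\|$ and $\lambda\ge4$, it follows that $\|\xi\|\le1/2$. Thus $\delta_i$, $\Delta$ and every $|h_j|$ are at most 1.

For $j\in J$, Lemma 1 gives $a_jh_j^2\le12D(m_j,h_j)$. Moreover, $\langle\zeta_j,\xi\rangle^2\le2h_j^2+2r\Delta$. Let $\kappa=rA/B$, and define the following quadratic form, which does not depend on $i$:

$$Q(x)=\lambda\|x\|^2+\kappa\|x_\perp\|^2+\sum_{j\in J}a_j\langle\zeta_j,x\rangle^2.$$

By (9) and (10), $Q(\xi)\le24\delta_i$.

**Step 2: influence of one example.** Since $|a'|\le a$ and $|h_i|\le1$, we have $\delta_i\le3a_i|h_i|$. By (10), $r\Delta\le\delta_i/A$. Therefore

$$\delta_i\le3a_i|\langle\zeta_i,\xi\rangle|+3(a_i/A)\,\delta_i.$$

At most five indices have $a_i>A/6$, and each contributes at most 1 to $\sum_i\delta_i$. Every other index satisfies $\delta_i\le6a_i|\langle\zeta_i,\xi\rangle|$.

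Let $x^0$ minimize $Q$ subject to $\langle x,\bar u\rangle=1$. Put $H=Q(x^0)\ge\lambda$ and $t_j=\langle\zeta_j,x^0\rangle$. Write $\xi=cx^0+\xi'$ with $\xi'\perp\bar u$. The optimality of $x^0$ gives

$$Q(\xi)=c^2H+Q(\xi')\ge c^2H+\kappa\|\xi'\|^2.$$

Since $|\langle\zeta_i,\xi'\rangle|=|\langle z_i,\xi'\rangle|\le\|\xi'\|$, the Cauchy–Schwarz inequality yields $\langle\zeta_i,\xi\rangle^2\le Q(\xi)(t_i^2/H+1/\kappa)$. Outside the exceptional indices, we thus have $\delta_i\le864\,a_i(t_i^2/H+1/\kappa)$. Summing,

$$\sum_i\delta_i\le5+864\Big(\frac Br+\frac1H\sum_ja_jt_j^2\Big).\tag{11}$$

**Step 3: the remaining direction.** By the definition of $Q$, we have $\sum_{j\in J}a_jt_j^2\le H$. Similarly, $\tau=\|x^0_\perp\|$ satisfies $A\tau^2\le BH/r$.

For $j\notin J$, the number $s_j=\langle\zeta_j,\bar u\rangle$ lies in $[-2,-1/B)$, and $|t_j-s_j|\le\tau$. Since $\tau\le|s_j|/2+B\tau^2/2$, we get $|s_j|\le-2t_j+B\tau^2$. Hence

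$$t_j^2\le4|s_j|+2\tau^2\le-8t_j+6B\tau^2.$$

The optimality condition gives $\sum_ja_jt_j=(2\lambda+\nu)\|\bar w\|\ge0$. Consequently,

$$-\sum_{j\notin J}a_jt_j\le\sum_{j\in J}a_jt_j\le\sqrt{NH}.$$

Combining these estimates,

$$\frac1H\sum_ja_jt_j^2\le1+8\sqrt{N/\lambda}+6B^2/r.$$

Substituting into (11) proves the lemma. ∎

**Remark.** Every margin is at least $-2B$. Lemma 1 therefore holds for every index after losing a factor $O(e^{2B})$. Taking $J=\{1,\dots,N\}$ and $\lambda=4$ above gives $\mathcal E(n)\lesssim Be^{2B}/(rn)$. An upper limit on $n$ in our lower bounds is thus necessary.

### E Proof of Lemma 5

Let $\epsilon=\frac14\sqrt{\rho/n}\le\rho/4$. Define $P_\pm=(1\mp\epsilon)P\pm\epsilon\mathbf 1_{z_1}$, where $\mathbf 1_{z_1}$ is the point mass at $z_1$. Both are probability distributions, and their risks satisfy $F_++F_-=2F$. For every $w\in W$, the sum of its two excess risks is at least

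$$2\min_WF-F_+(w_+)-F_-(w_-)\ge\epsilon\Gamma-2\cdot\frac{\epsilon\Gamma}4=\frac{\epsilon\Gamma}2.$$

Next, $\chi^2(P_\pm\|P)\le\epsilon^2/\rho=1/(16n)$, so $\chi^2(P_\pm^n\|P^n)\le e^{1/16}-1$. The total variation distance between $P_+^n$ and $P_-^n$ is therefore at most $\sqrt{e^{1/16}-1}<1/3$. Under one of the two distributions, any learner has expected excess risk at least

$$\frac12\cdot\frac23\cdot\frac{\epsilon\Gamma}2=\frac{\Gamma}{24}\sqrt{\frac\rho n}.\qquad∎$$
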